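# Tight Bounds for Optimal Transport with a Small-Treewidth Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Zhou (2023) study optimal transport (OT) between two distributions of size $n$ with cost $C=AA^\top$, where the real matrix $A$ has a column graph of treewidth $\tau$ and $\tau$-sparse columns. They state a running time of $\widetilde O(\epsilon^{-2}n\tau)$ for additive error $\epsilon\|C\|_\infty$. We determine how far this bound can be improved. Costs may be negative, and we assume here that $\tau^{3/2}\le n$ and $\epsilon\le 1/8$.

If the support of $A$ is known, then $\widetilde\Theta(n\tau\min\{\epsilon^{-1},\sqrt\tau\})$ entries of $C$ are necessary and sufficient to find a transport plan. If only $C$ is known, then $\Omega(n\tau^{3/2})$ entries are necessary even at constant accuracy, and $n^{1+o(1)}\tau^{3/2}$ time suffices for an exact solution. Both lower bounds are unconditional and hold for randomized algorithms. If both $A$ and $C$ are known, we achieve time $n^{1+o(1)}\tau\min\{\epsilon^{-1},\sqrt\tau\}$. For polynomially related parameters, this is optimal under the Orthogonal Vectors conjecture among algorithms that return dual potentials, as Sinkhorn's algorithm does.

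## 1 Introduction

Optimal transport asks for the cheapest coupling of two probability distributions. It is a standard way to compare distributions in machine learning and statistics. Cuturi [Cut13] proposed solving it with Sinkhorn's algorithm, whose running time was bounded by $\widetilde O(\epsilon^{-3}n^2)$ in [ANR17] and by $\widetilde O(\epsilon^{-2}n^2)$ in [DGK18]. Minimum-cost flow now gives an exact solution in $n^{2+o(1)}$ time [CKL+22]. Going below $n^2$ requires structure in the cost.

Treewidth is one source of such structure. Song and Zhou [SZ23] take $C=AA^\top$ and consider the *column graph* of $A$, in which two columns are adjacent if some row is nonzero in both. Their Definition 2.9 bounds the treewidth of this graph by $\tau$ and adds that every column is $\tau$-sparse. Their Theorem 1.1 states a running time of $O(\epsilon^{-2}n\tau\ln n)$. The formal version, Theorem 4.5, has an extra term $n\tau^2$, which their Remark 4.6 describes as removable.

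Flow algorithms eliminate the polynomial dependence on $\epsilon$ for general costs, so one might expect the true complexity here to be about $n\tau$. This leads to the question:

> *What is the best possible dependence on $\tau$ and $\epsilon$ for these costs?*

We show that $\epsilon^{-2}$ can be lowered to $\min\{\epsilon^{-1},\sqrt\tau\}$ and no further, in the senses listed in Table 1.

| Reference | Input | Measure | Upper bound | Lower bound |
|---|---|---|---|---|
| [DGK18] | $C$ | time | $\epsilon^{-2}n^2$ | |
| [CKL+22] | $C$ | time | $n^2$ | |
| [SZ23], as stated | $C=AA^\top$ | time | $\epsilon^{-2}n\tau\ (+\,n\tau^2)$ | |
| Theorem 1.1 | $C$, support of $A$ | entries read | $n\tau\min\{\epsilon^{-1},\sqrt\tau\}$ | matching, unconditional |
| Theorem 1.2 | $C$ | time | $n\tau^{3/2}$ | matching, unconditional |
| Theorem 1.3 | $C$ and $A$ | time | $n\tau\min\{\epsilon^{-1},\sqrt\tau\}$ | matching for potentials, under OV |

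*Table 1: Bounds for $\tau$-sparse columns and $\tau^{3/2}\le n$, with factors $n^{o(1)}$ omitted.*

### 1.1 Our Result

Column sparsity does not follow from small treewidth, so we give it its own parameter. Call $A\in\mathbb R^{n\times d}$ a *$(\tau,k)$-matrix* if its column graph has treewidth at most $\tau$ and each column has at most $k$ nonzeros. The case $k=\tau$ imposes both conditions of [SZ23], and $k=n$ imposes only the first. Throughout, $2\le\tau\le k\le n$ and
$$\Gamma_0:=\min\{n,\ k\sqrt\tau\},\qquad \Gamma_\epsilon:=\min\{n,\ k\sqrt\tau,\ \tau/\epsilon\}.$$
An *$\epsilon$-plan* is a feasible plan within $\epsilon\|C\|_\infty$ of optimal, and *$\epsilon$-potentials* are a feasible dual solution of the same accuracy. Algorithms are randomized and succeed with probability at least $2/3$. Running times assume $O(\log n)$-bit inputs.

**Theorem 1.1 (Main result).** *Let $C=AA^\top$ for a $(\tau,k)$-matrix $A$. Let $0<\epsilon\le1/8$, and let $\Gamma_\epsilon$ exceed an absolute constant. Suppose the supports of $A$ and $C$ and a tree decomposition of width at most $\tau$ are given. Then finding an $\epsilon$-plan requires reading $\Omega(n\Gamma_\epsilon)$ entries of $C$, even for uniform marginals. For all marginals, $O(n\Gamma_\epsilon\log^2n)$ entries and polynomial time suffice.*

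**Theorem 1.2.** *The maximum number of nonzeros of $C=AA^\top$ over $(\tau,k)$-matrices $A$ is $\Theta(n\Gamma_0)$. Given only $C$ in sparse form, an optimal plan can be found in $n^{1+o(1)}\Gamma_0$ time. If $\Gamma_0$ exceeds an absolute constant, then finding a $\frac18$-plan from this input requires reading $\Omega(n\Gamma_0)$ entries, even for uniform marginals.*

So the estimate $\operatorname{nnz}(C)=O(n\tau)$ used in [SZ23, Claim 2.13 and Theorem 4.2] fails under that paper's definition. When the input is $C$, the term $n\tau^2$ can be lowered to about $n\tau^{3/2}$, but it cannot be removed.

**Theorem 1.3.** *Let $k=\tau$ and $0<\epsilon<1$.*

1. *Given $A$ and $C$, an $\epsilon$-plan and $\epsilon$-potentials can be found in $n^{1+o(1)}\Gamma_\epsilon$ time.*
2. *Given only $A$, they can be found in $n^{1+o(1)}(\epsilon^{-1}\tau+\epsilon^{-2}\tau^{0.84})$ time. This is $n^{1+o(1)}\tau/\epsilon$ when $\epsilon\ge\tau^{-0.16}$.*
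3. *Fix rationals $\theta\in(0,1]$ and $\lambda,\delta>0$, and let $\tau=\lceil n^\theta\rceil$ and $\epsilon=n^{-\lambda}$. Under the Orthogonal Vectors conjecture, $\epsilon$-potentials cannot be found from $A$ and $C$ in $O(n^{1-\delta}\Gamma_\epsilon)$ time. If $\Gamma_\epsilon=\Theta(n)$, the same holds for $\epsilon$-plans under the Hitting Set conjecture.*

Two points about scope should be kept in mind. First, our hard costs have negative entries. Definition 2.2 and the main theorems of [SZ23] allow this, although their Definition 2.5 takes $C\ge0$. Remark 4.5 discusses nonnegative costs. Second, one could instead assume that the support graph of $C$ itself has treewidth $\tau$. This is a different class, with $\operatorname{nnz}(C)=O(n\tau)$, and our lower bounds do not apply to it.

### 1.2 Related Work

**OT Problems.** For costs with no treewidth restriction, [ABRR25] proves a near-quadratic query lower bound for estimating the OT value, and [ASA+26] plants cheap entries to bound the queries needed for a sparse coupling. We also plant cheap entries. The new issue is to hide them in a factor of small treewidth whose support is public.

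Rohatgi [Roh19] proves conditional quadratic hardness of high-dimensional earth mover's distance. Our Hitting Set reduction uses his ideas of sampling away high-degree vectors and enlarging the remaining capacities. His instances have dense columns. Our flow network extends the single hub of [PW09] to signed costs.

**Treewidth Problems.** Treewidth has been used to speed up linear programming [DLY21] and Sinkhorn's algorithm for geodesic costs [CLPS26]. Harvey and Wood [HW18] show that the treewidth of the line graph of $G$ is at least quadratic in the average degree of $G$. Lemma 3.1 is a hypergraph version of this phenomenon; see also [LL20].

Our query algorithm combines hierarchical matrices [Hac99], skeleton decomposition [GTZ97] and a leave-one-out argument [GW01]. It is related to adaptive matrix completion [KS13]. Section 6 uses the sampling scheme of [CL99], CountSketch [CCF02], and rectangular matrix multiplication for batches of inner products as in [Val15].

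### 1.3 Technique Overview

**Lower bounds.** Split $sh$ sources and $sh$ targets into groups of size $h\approx k/2$. Give each pair of a source group and a target group its own columns. With $s\approx\sqrt\tau$, this produces a dense block of side about $k\sqrt\tau$ from only $\tau$ columns. We hide pairs of very low cost in such blocks.

When the support of $A$ is public, a hidden pair cannot have a column to itself. Instead we use two columns $w+z$ and $w-z$, where $w$ is a fixed indicator vector and $z$ encodes the pair. Their supports do not depend on $z$, and their cross terms cancel in $AA^\top$. A block can hide about $\tau$ pairs in this way. These pairs matter at accuracy $\epsilon$ as long as the block has at most about $\tau/\epsilon$ rows.

**Upper bounds.** A tree decomposition splits $C$ into $O(\log n)$ layers of rectangles of rank at most $\tau+1$. Reading $\widetilde O(\tau/\epsilon)$ random rows and columns of a rectangle determines it outside a set of rows and columns of small mass. When $A$ is known, we instead locate the $O(nk/\epsilon)$ large entries of $C$ by sampling and solve a sparse flow problem.

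**Roadmap.** Section 2 gives definitions. Section 3 studies the sparsity of $C$. Sections 4 and 5 prove the lower and upper bounds on the number of entries read. Section 6 treats running time when $A$ is known.

## 2 Preliminary

We write $[n]=\{1,\dots,n\}$, $a_i$ for row $i$ of $A$, and $e_i$ for a standard basis vector. The entrywise absolute value of $A$ is $|A|$, and $W:=|A||A|^\top$, so $|C_{ij}|\le W_{ij}$. By Cauchy–Schwarz, $\|C\|_\infty:=\max_{i,j}|C_{ij}|=\max_i\|a_i\|_2^2$. We assume $C\ne0$.

### 2.1 Problem Formulation

**Definition 2.1.** For probability vectors $r,c\in\mathbb R^n_{\ge0}$, a *plan* is a matrix $X\ge0$ with $X\mathbf 1=r$ and $X^\top\mathbf 1=c$. Let $\mathrm{OPT}$ be the minimum of $\langle C,X\rangle$ over plans. An *$\epsilon$-plan* is a plan with $\langle C,X\rangle\le\mathrm{OPT}+\epsilon\|C\|_\infty$. Vectors $f,g$ are *$\epsilon$-potentials* if $f_i+g_j\le C_{ij}$ for all $i,j$, and $\langle f,r\rangle+\langle g,c\rangle\ge\mathrm{OPT}-\epsilon\|C\|_\infty$.

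In query bounds, the marginals are known and only the entries of $C$ read are counted. The output may be any description that determines $X$.

In time bounds, $A$ has $O(\log n)$-bit integer entries, the marginals have a common denominator $n^{O(1)}$, and $\epsilon\ge n^{-O(1)}$. Matrices are stored as sorted arrays of the nonzeros in each row. Our algorithms list the nonzeros of $X$. The time lower bound for plans also allows any implicit representation that can multiply $X$ by a vector within the stated time.

### 2.2 Known Algorithms and Conjectures

**Theorem 2.2 ([CKL+22, BNW22]).** *Consider a directed graph with $m$ arcs and polynomially bounded integer data. With high probability, a minimum-cost flow can be computed in $m^{1+o(1)}$ time. So can single-source distances, if there is no negative cycle.*

**Theorem 2.3 ([VXXZ24]).** *For $\alpha=0.32$, a $p\times\lceil p^\alpha\rceil$ matrix and a $\lceil p^\alpha\rceil\times p$ matrix can be multiplied in $p^{2+o(1)}$ operations.*

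Let $U,V\subseteq\{0,1\}^D$ with $|U|=M$ and $D=\lceil\log^2M\rceil$. *Orthogonal Vectors* (OV) asks whether some $u\in U$ is orthogonal to some $v\in V$. *Hitting Set* (HS) asks whether every $u\in U$ is orthogonal to some $v\in V$. The two conjectures say that for $|V|=M$ these problems have no randomized $O(M^{2-\delta})$-time algorithm for any $\delta>0$; see [AVW16, Roh19].

A recent preprint [Ope26] reports that the Exponential Time Hypothesis is false, so we do not offer satisfiability as evidence for these conjectures. We know of no refutation of either, and we use them only in Theorem 1.3(3).

### 2.3 Treewidth Preliminaries

A *tree decomposition* assigns a set of vertices, called a bag, to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The width is the largest bag size minus one, and the treewidth is the least possible width.

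Every clique lies in some bag. The support of a row is a clique of the column graph, so each row $i$ can be assigned a node $t(i)$ whose bag contains its support. In particular, $\operatorname{nnz}(A)\le n(\tau+1)$.

## 3 Sparsity Analysis

Section 3.1 bounds the number and total size of the nonzeros of $C$. Section 3.2 constructs dense blocks. Section 3.3 solves OT for a sparse cost.

### 3.1 Upper Bounds on Sparsity

**Lemma 3.1.** *For a $(\tau,k)$-matrix, $\operatorname{nnz}(C)\le\operatorname{nnz}(W)\le2nk\sqrt{\tau+1}$.*

*Proof.* Root a tree decomposition of width at most $\tau$, place row $i$ at $t(i)$, and let $m=k\sqrt{\tau+1}$. While the remaining tree holds more than $m$ rows, choose a deepest node whose remaining subtree holds more than $m$ rows. Mark that node and delete the subtree.

At most $n/m$ nodes are marked. Each component of the original tree minus the marked nodes holds at most $m$ rows. Let $Z$ be the union of the marked bags.

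Suppose rows $i,j$ share a column outside $Z$. The bags containing that column form a subtree with no marked node, so $t(i)$ and $t(j)$ lie in the same component. Hence
$$\operatorname{nnz}(W)\le|Z|k^2+nm\le\frac nm(\tau+1)k^2+nm=2nk\sqrt{\tau+1},$$
where the first step separates the pairs sharing a column of $Z$ from the others, the second bounds $|Z|$, and the last substitutes $m$. ∎

**Lemma 3.2.** *For a $(\tau,k)$-matrix, $\sum_{i,j}W_{ij}\le nk\|C\|_\infty$.*

*Proof.* We have $\sum_{i,j}W_{ij}=\sum_l\|A_{*,l}\|_1^2\le k\sum_l\|A_{*,l}\|_2^2\le nk\|C\|_\infty$, where the second step is Cauchy–Schwarz in each column. ∎

### 3.2 Dense Blocks

**Definition 3.3 (Spread block).** Take at most $sh$ *source* vectors and at most $sh$ *target* vectors in $\mathbb R^D$. Split each list into $s$ groups of size at most $h$. The *spread block* has one row for each vector and columns indexed by $[s]\times[s]\times[D]$.

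- A source $x$ in group $p$ has entry $x_l$ in column $(p,q,l)$, for all $q,l$.
- A target $y$ in group $q$ has entry $y_l$ in column $(p,q,l)$, for all $p,l$.

All other entries are zero.

**Lemma 3.4.** *The rows of a source $x$ and a target $y$ have inner product $\langle x,y\rangle$. The rows of two vectors $x,x'$ on the same side have inner product $s\langle x,x'\rangle$ if they are in the same group, and $0$ otherwise. A direct sum of spread blocks, padded with zero rows, is an $(s^2D-1,2h)$-matrix.*

*Proof.* A source in group $p$ and a target in group $q$ can overlap only in the columns $(p,q,\cdot)$. Two rows of one group use the same $s$ sets of columns, and different groups on one side use disjoint columns. Each column meets only two groups. One bag per block gives the treewidth bound. ∎

### 3.3 Running Time of OT with a Sparse Cost

**Lemma 3.5.** *Let $\widetilde C$ have $m$ nonzero entries, all polynomially bounded integers. An optimal plan and optimal potentials for $\widetilde C$ can be found in $(n+m)^{1+o(1)}$ time with high probability. If $\|\widetilde C-C\|_\infty\le\frac\epsilon2\|C\|_\infty$, they yield an $\epsilon$-plan and $\epsilon$-potentials for $C$.*

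*Proof.* Scale the marginals to integers. Create $n$ supply nodes and a balanced binary tree whose $n$ leaves carry the demands. Direct the tree arcs toward the leaves and give them cost zero.

For each nonzero $\widetilde C_{ij}$, add an arc of that cost from supply node $i$ to leaf $j$. If row $i$ has $m_i$ nonzeros, its zeros form at most $m_i+1$ intervals. Partition each interval into the leaf sets of $O(\log n)$ subtrees, and add zero-cost arcs from $i$ to their roots. Make all capacities larger than the total supply.

The network is acyclic and has $O((n+m)\log n)$ arcs. It has exactly one path from $i$ to leaf $j$, and that path has cost $\widetilde C_{ij}$. Compute a minimum-cost flow by Theorem 2.2. To extract the plan, pass a list of (origin, amount) packets down the tree. Each node splits at most one packet between its children, so this takes $\widetilde O(n+m)$ time.

Add a root with zero-cost arcs to all nodes, and let $\pi$ be the distances from it in the residual graph. No arc is saturated. Hence $\pi(y)-\pi(x)$ is at most the cost of each arc $(x,y)$, with equality if the arc carries flow. So $f_i=-\pi(\text{supply node }i)$ and $g_j=\pi(\text{leaf }j)$ are feasible and tight on the plan, and are therefore optimal.

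Finally, replacing $\widetilde C$ by $C$ changes the cost of every plan by at most $\frac\epsilon2\|C\|_\infty$. Thus the computed plan is an $\epsilon$-plan, and subtracting this amount from every $f_i$ gives $\epsilon$-potentials. ∎

## 4 Query Lower Bounds

Section 4.1 proves a general bound for finding hidden pairs. Section 4.2 applies it when only $C$ is given, and Section 4.3 when the support of $A$ is also given. Throughout this section, $r=c=\mathbf 1/n$.

### 4.1 Hidden Pairs

**Lemma 4.1.** *Let $\mathcal H$ be a random set of $K$ disjoint unordered pairs in $[n]$, and let $C$ be a symmetric cost determined by $\mathcal H$. Assume the following.*

1. *$C_{ij}=-\kappa$ for $\{i,j\}\in\mathcal H$, where $\kappa\ge\|C\|_\infty/2$ is fixed. Elsewhere, $C$ agrees with a fixed nonnegative matrix.*
2. *$\mathrm{OPT}\le-2K\kappa/n$.*
3. *$\Pr[F\subseteq\mathcal H]\le\nu^{|F|}$ for every set $F$ of pairs.*

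*If $\epsilon\le K/(2n)$, then an algorithm that finds an $\epsilon$-plan with at most $Q$ queries satisfies $Q\ge K/(6e\nu)-4n$.*

*Proof.* Let $X$ be an $\epsilon$-plan, and let $\mu$ be its mass on the $2K$ entries given by $\mathcal H$. Conditions 1 and 2 give
$$-\kappa\mu\le\langle C,X\rangle\le-2K\kappa/n+2\epsilon\kappa,$$
so $\mu\ge K/n$.

Call an entry of $X$ *heavy* if it is at least $1/(4n)$. There are at most $4n$ heavy entries. The other entries contribute at most $K/(2n)$ to $\mu$, and no entry exceeds $1/n$. So at least $K/2$ hidden entries are heavy, and they belong to at least $\ell:=\lceil K/4\rceil$ hidden pairs.

Fix the random bits so that the algorithm succeeds with probability at least $2/3$ over $\mathcal H$. Extend it to query the heavy entries of its output plan, and remove repeated queries to an unordered pair. It now makes at most $Q'=Q+4n$ queries, and with probability at least $2/3$ it hits $\ell$ hidden pairs.

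By condition 1, each answer is determined by the queried pair and by whether it is a hit. So the times of the first $\ell$ hits determine the whole run up to the last of them. In particular, they determine which $\ell$ pairs are hit. Therefore
$$\frac23\le\binom{Q'}{\ell}\nu^\ell\le\Big(\frac{eQ'\nu}{\ell}\Big)^\ell,$$
where the first step is a union bound over these times, using condition 3. It follows that $Q'\ge2\ell/(3e\nu)\ge K/(6e\nu)$. ∎

**Remark 4.2.** Sinkhorn's algorithm may represent $X$ by a procedure for $v\mapsto Xv$ that itself reads $C$. Up to constants, the lemma then bounds the queries made by the algorithm together with $O(\log n)$ calls to the procedure.

To see this, hash the columns into 16 buckets as in [CM05]. Sixteen calls give all bucket sums in all rows. The sum containing $X_{ij}$ is at least $X_{ij}$, and it is at most $X_{ij}+1/(8n)$ with probability at least $1/2$. Take the minimum over $O(\log n)$ hashings and keep the entries whose estimate is at least $1/(4n)$. With high probability, this list has at most $8n$ entries and contains all heavy ones. The proof then continues with this list.

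We will use one elementary estimate. A uniformly random injection into $[h]$ takes $m$ prescribed values with probability at most
$$\frac{(h-m)!}{h!}\le(h!)^{-m/h}\le(e/h)^m.\tag{1}$$
The first step holds because the geometric mean of the $m$ largest factors of $h!$ is at least that of all $h$ factors.

### 4.2 Lower Bound with Unknown Support

**Theorem 4.3.** *There is a family of $(\tau,k)$-matrices whose costs have a common support of size at least $n\Gamma_0/12$, and on which finding a $\frac18$-plan requires $n\Gamma_0/(144e^2)-4n$ queries.*

*Proof.* Set
$$h=\lfloor k/2\rfloor,\quad s=\lfloor\min\{\sqrt\tau,n/(2h)\}\rfloor,\quad N=sh,\quad b=\lfloor n/(2N)\rfloor.$$
Then $N\ge\Gamma_0/6$ and $b\ge n/(4N)$. Take $b$ spread blocks with $D=1$, each with $N$ sources and $N$ targets all equal to $1$. Pad with zero rows to reach $n$ rows.

In each block, independently choose a uniform perfect matching between sources and targets. Let $\mathcal H$ be the union of these matchings. For each matched source $i$ and target $j$, append the column $2s(e_i-e_j)$.

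Each row meets at most one appended column. So there is a tree decomposition in which each bag consists of the $s^2$ columns of a block and one appended column. Its width is $s^2\le\tau$, and all columns are $k$-sparse.

Within a block, the diagonal entries equal $s+4s^2$. A source–target entry equals $1-4s^2$ if the pair is hidden and $1$ otherwise. All remaining entries are fixed and nonnegative. Thus the support is fixed, and its size is at least $2bN^2\ge n\Gamma_0/12$.

Condition 1 of Lemma 4.1 holds with $\kappa=4s^2-1$. For condition 2, swap the two ends of each hidden pair and fix the zero rows. Condition 3 holds with $\nu=e/N$ by (1). Since $K=bN\ge n/4$, the lemma applies with $\epsilon=1/8$ and gives $Q+4n\ge nN/(24e^2)$. ∎

Lemmas 3.1 and 3.5 and Theorem 4.3 prove Theorem 1.2.

### 4.3 Lower Bound with Known Support

**Theorem 4.4.** *Let $\epsilon\le1/8$ and $\Gamma_\epsilon\ge32$. There is a family of $(\tau,k)$-matrices with a common support, whose costs also have a common support, on which finding an $\epsilon$-plan requires $n\Gamma_\epsilon/(1536e^3)-4n$ queries.*

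*Proof.* **Parameters.** Let $\lfloor x\rfloor_2$ be the largest power of two that is at most $x$. Set
$$N=\lfloor\Gamma_\epsilon/32\rfloor_2,\quad h=\min\{N,\lfloor k/2\rfloor_2\},\quad s=N/h,\quad P=\min\{N,\lfloor\tau/2\rfloor_2\},\quad D=P/s^2.$$
If $s>1$, then $h>k/4$ and $s<4N/k\le\sqrt\tau/8$. In that case $s^2<\tau/4<\min\{h,\lfloor\tau/2\rfloor_2\}\le P$. So $D$ is always a positive integer. Also $sD=P/s\le h$.

Use $b=\lfloor n/(2N)\rfloor\ge\max\{2,n/(4N)\}$ blocks on disjoint sets of columns, and pad with zero rows. Each block has source groups $I_1,\dots,I_s$ and target groups $J_1,\dots,J_s$, all of size $h$.

**Hidden pairs.** In each block, choose independent uniform injections
$$\sigma_p:[s]\times[D]\to I_p,\qquad\sigma'_q:[s]\times[D]\to J_q\qquad(p,q\in[s]).$$
The triple $(p,q,l)$ hides the pair $i=\sigma_p(q,l)$, $j=\sigma'_q(p,l)$. This gives $K=bP$ disjoint pairs.

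**The factor.** Let $w_{pq}$ be the indicator vector of $I_p\cup J_q$. For each triple $(p,q,l)$, with hidden pair $(i,j)$, create the two columns
$$w_{pq}+2\tau(e_i-e_j)\qquad\text{and}\qquad w_{pq}-2\tau(e_i-e_j).$$
Both have support exactly $I_p\cup J_q$, which has size $2h\le k$. Also give each row of the block a private column. Its single nonzero entry is $\tau$ if the row belongs to a hidden pair, and $3\tau$ otherwise.

The support of $A$ does not depend on the injections. For each row of a block, take a bag containing its private column and the $2P$ other columns of the block that are not private. These bags give a fixed tree decomposition of width $2P\le\tau$.

**The cost.** The two columns of a triple contribute
$$2w_{pq}w_{pq}^\top+8\tau^2(e_i-e_j)(e_i-e_j)^\top$$
to $C$. Since $8\tau^2+\tau^2=(3\tau)^2$, every diagonal entry in a block equals $2sD+9\tau^2\le10\tau^2$. The off-diagonal entries are:

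- $2D-8\tau^2\le-7\tau^2$ for a hidden pair;
- $2D$ for any other source–target pair in a block;
- $2sD$ for two rows in the same group;
- $0$ otherwise.

So the support of $C$ is fixed, and condition 1 of Lemma 4.1 holds with $\kappa=8\tau^2-2D$.

For condition 2, swap the ends of each hidden pair and fix the zero rows. Map the other rows of each block bijectively to those of the cyclically next block, at cost zero.

For condition 3, let $F$ consist of $\ell$ pairs. If $F\subseteq\mathcal H$, then each pair determines its block and its indices $p,q$. There are at most $D^\ell$ ways to assign the remaining indices $l$ so that the pairs come from distinct triples. Each assignment prescribes $2\ell$ values of the injections. By (1) and independence, condition 3 holds with $\nu=e^2D/h^2$.

**The bound.** We have
$$\frac Kn\ge\frac P{4N}\ge\min\Big\{\frac14,\frac\tau{16N}\Big\}\ge2\epsilon,$$
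where the first step uses $b\ge n/(4N)$, the second uses the definition of $P$, and the last uses $\epsilon\le1/8$ and $N\le\tau/(32\epsilon)$. Lemma 4.1 now gives
$$Q+4n\ge\frac{bs^2D\,h^2}{6e^3D}=\frac{bN^2}{6e^3}\ge\frac{nN}{24e^3}.$$
The theorem follows from $N>\Gamma_\epsilon/64$. ∎

**Remark 4.5.** For $k=n$, $\tau\ge3$ and $\epsilon\le1/16$, the bound $\Omega(n\Gamma_\epsilon)$ also holds for nonnegative costs. Apply the construction with $\tau'=\tau-1$ and accuracy $2\epsilon$, and append the column $3\tau'\mathbf 1$. This raises the width by one, makes all costs positive, shifts the cost of every plan equally, and at most doubles $\|C\|_\infty$.

For $k\le\epsilon n$, hard instances with uniform marginals must have negative entries. Indeed, if $C\ge0$, then Lemma 3.2 shows that $rc^\top$ is already an $\epsilon$-plan.

## 5 Query Upper Bound

Section 5.1 partitions $C$ into rectangles of low rank. Section 5.2 recovers most of each rectangle. Section 5.3 gives the algorithm.

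### 5.1 Low-Rank Rectangles

**Lemma 5.1.** *Suppose the support of $A$ and a tree decomposition of width at most $\tau$ are given. In polynomial time, the off-diagonal positions of $C$ can be partitioned into rectangles $I\times J$ with $\operatorname{rank}(C_{I,J})\le\tau+1$. Each index lies in the row sets of at most $L:=\lceil\log_{3/2}n\rceil$ rectangles, and in the column sets of at most $L$ rectangles.*

*Proof.* For each row $i$, attach to $t(i)$ a new *row leaf* with the same bag. Replace nodes of high degree by paths of copies, so that all degrees are at most three.

A subtree containing $m\ge2$ row leaves has an edge with at most $2m/3$ of them on each side. Otherwise, orient every edge toward its larger side and consider a sink. Each of its at most three branches holds fewer than $m/3$ row leaves. This is impossible if the sink is not a row leaf. If it is one, then $m-1<m/3$, which is also impossible.

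Cut such an edge, and let $I,J$ be the rows of the subtree on its two sides. Output $I\times J$ and $J\times I$, and recurse on both sides. The recursion has depth at most $L$.

The cut edge also separates $I$ from $J$ in the whole tree. So every column shared by a row of $I$ and a row of $J$ lies in the bag $B$ at one end of that edge. Hence $C_{I,J}=A_{I,B}A_{J,B}^\top$, which has rank at most $\tau+1$. ∎

### 5.2 Recovering a Rectangle

**Lemma 5.2.** *Let $G\in\mathbb R^{I\times J}$ have rank at most $\rho$, and let $r(I),c(J)>0$. Draw a list $I'$ of $t$ independent rows with probabilities proportional to $r$. Draw a list $J'$ of $t$ columns in the same way from $c$. Using the pseudoinverse, define*
$$\widehat G:=G_{I,J'}(G_{I',J'})^\dagger G_{I',J}.$$
*Call a row of $G$ bad if it is outside the span of the sampled rows, and define bad columns likewise. Then $\widehat G_{ij}=G_{ij}$ unless $i$ or $j$ is bad, and*
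$$\mathbb E[r(\text{bad rows})+c(\text{bad columns})]\le\frac{\rho}{t+1}\,(r(I)+c(J)).$$

*Proof.* Let $Z=G_{I',J'}$. If neither $i$ nor $j$ is bad, write $G_{i,J}=x^\top G_{I',J}$ and $G_{I,j}=G_{I,J'}y$. Then
$$\widehat G_{ij}=x^\top ZZ^\dagger Zy=x^\top Zy=G_{ij}.$$

Among $t+1$ sampled rows, those outside the span of the other $t$ are linearly independent. So there are at most $\rho$ of them. By symmetry, the last sample is outside the span of the first $t$ with probability at most $\rho/(t+1)$. This probability equals $\mathbb E[r(\text{bad rows})]/r(I)$. The same argument applies to columns. ∎

### 5.3 Query Complexity of OT

**Algorithm 1.**

1. Read the diagonal of $C$, which determines $\|C\|_\infty$.
2. Compute the partition of Lemma 5.1, and set $t=\lceil24L(\tau+1)/\epsilon\rceil$.
3. Estimate each rectangle by Lemma 5.2. If $r(I)c(J)=0$, use the estimate zero.
4. Clip the estimates to $[-\|C\|_\infty,\|C\|_\infty]$, and call the resulting matrix $\widehat C$.
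5. Return an optimal plan for $\widehat C$, found by linear programming.

**Theorem 5.3.** *Algorithm 1 runs in polynomial time, reads $O(\epsilon^{-1}n\tau\log^2n)$ entries, and returns an $\epsilon$-plan with probability at least $2/3$.*

*Proof.* A rectangle needs at most $t(|I|+|J|)$ queries, so the total is at most $n+2nLt$. Every step takes polynomial time.

Let $Y$ be the mass of bad rows and bad columns, summed over the sampled rectangles. Lemmas 5.1 and 5.2 give
$$\mathbb E[Y]\le\frac{2L(\tau+1)}{t+1}\le\frac\epsilon{12}.$$
By Markov's inequality, $Y\le\epsilon/4$ with probability at least $2/3$.

No plan puts mass on a rectangle with $r(I)c(J)=0$. Hence every plan $X$ puts mass at most $Y$ on the entries where $\widehat C\ne C$. When $Y\le\epsilon/4$, this gives
$$|\langle\widehat C-C,X\rangle|\le2Y\|C\|_\infty\le\tfrac\epsilon2\|C\|_\infty$$
for all plans at once. So an optimal plan for $\widehat C$ is an $\epsilon$-plan for $C$. ∎

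Alternatively, one can read all $O(n\Gamma_0)$ nonzeros of $C$. Taking the cheaper option gives the upper bound of Theorem 1.1, and Theorem 4.4 gives its lower bound.

## 6 Running Time with a Known Factor

In this section $k=\tau$. The factor has only $O(n\tau)$ nonzeros, so counting queries cannot prove a larger lower bound once its values are given. Section 6.1 proves parts 1 and 2 of Theorem 1.3. Section 6.2 proves part 3 by reduction.

### 6.1 Running Time of OT by Sampling

We normalize $\|C\|_\infty=1$ in the analysis, so $S:=\sum_{i,j}W_{ij}\le n\tau$ by Lemma 3.2.

A *sample* is a triple $(l,i,j)$ drawn with probability $|A_{il}A_{jl}|/S$. To draw one, choose $l$ with probability proportional to $\|A_{*,l}\|_1^2$. Then choose $i$ and $j$ independently, with probabilities proportional to the absolute entries of column $l$. This takes $O(\log n)$ time after $\widetilde O(n\tau)$ preprocessing. The pair $(i,j)$ appears with probability $W_{ij}/S$.

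*Proof of Theorem 1.3(1).* If $\operatorname{nnz}(C)\le n\tau/\epsilon$, apply Lemma 3.5 to $C$. Otherwise, draw $\lceil10\epsilon^{-1}n\tau\ln n\rceil$ samples. Let $\widetilde C$ equal $C$ on the sampled pairs and zero elsewhere.

A pair with $|C_{ij}|>\epsilon/2$ is missed with probability at most $n^{-5}$. So $\|\widetilde C-C\|_\infty\le\epsilon/2$ with high probability, and Lemma 3.5 applies. By Lemma 3.1, the time is $n^{1+o(1)}\Gamma_\epsilon$ in both cases. ∎

**Lemma 6.1.** *Given only $A$, one can list the nonzeros of a matrix $\widetilde C$ in expected time $n^{1+o(1)}(\epsilon^{-1}\tau+\epsilon^{-2}\tau^{0.84})$, such that $\|\widetilde C-C\|_\infty\le\epsilon$ with high probability.*

*Proof.* Let $\alpha=0.32$, $H=1+\epsilon^{-2}\tau^{-\alpha}$ and $\rho=\epsilon\sqrt H\ge\epsilon$.

**Pairs with $W_{ij}\le\rho$.** Draw $R=\lceil20n\tau\rho\epsilon^{-2}\ln n\rceil$ samples. For each sample $(l,i,j)$, add $(S/R)\operatorname{sign}(A_{il}A_{jl})$ to the estimate of $C_{ij}$. These estimates are unbiased.

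If $W_{ij}\le\rho$, the variance is at most $S\rho/R\le\epsilon^2/(20\ln n)$. Each centered summand has absolute value at most $2S/R\le\epsilon/(10\ln n)$. By Bernstein's inequality, the error exceeds $\epsilon$ with probability at most $2n^{-6}$.

**Pairs with $W_{ij}>\rho$.** Define $I_{l,a}=\{i:2^{-a-1}<|A_{il}|\le2^{-a}\}$. Only $O(\log n)$ values of $a$ occur. Select each nonempty rectangle $I_{l,a}\times I_{l,a'}$ independently with probability
$$\min\{1,\ 5\cdot2^{-a-a'}\rho^{-1}\ln n\}.$$
A pair with $W_{ij}>\rho$ is left uncovered with probability at most $\exp(-5W_{ij}\rho^{-1}\ln n)\le n^{-5}$.

To estimate the covered entries, hash the columns of $A$ with random signs into $D=\lceil8/\epsilon^2\rceil$ buckets. The inner product of two sketched rows is unbiased and has variance at most $2/D$. So its error is at most $\epsilon$ with probability at least $3/4$. The median over $O(\log n)$ sketches is accurate for all pairs with high probability. We use this median on covered pairs and the first estimate elsewhere.

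**Running time.** The sketches take $\widetilde O(n\tau)$ time in sparse form. Consider a rectangle with sides $p\le q\le\tau$. Tile its product into products of the shape in Theorem 2.3. This takes time
$$n^{o(1)}pq(1+Dp^{-\alpha})\le n^{o(1)}\tau H\sqrt{pq},$$
because $\sqrt{pq}\le\tau$ and $p^{1/2-\alpha}q^{1/2}\le\tau^{1-\alpha}$. The expected total over all rectangles is at most
$$n^{o(1)}\frac{\tau H}\rho\sum_l\Big(\sum_a2^{-a}\sqrt{|I_{l,a}|}\Big)^2\le n^{o(1)}\frac{\tau H}\rho\sum_{l,a}4^{-a}|I_{l,a}|\le n^{1+o(1)}\frac{\tau H}\rho,$$
where the first step is Cauchy–Schwarz over $a$, and the second uses $\sum_{l,a}4^{-a}|I_{l,a}|\le4\|A\|_F^2\le4n$.

Both parts therefore take $n^{1+o(1)}\tau\sqrt H/\epsilon$ time, which gives the stated bound. ∎

For Theorem 1.3(2), apply the lemma with accuracy $\epsilon/4$. Undo the normalization and round each entry to the nearest integer. Since $C$ is integral, this at most doubles the error. Then apply Lemma 3.5. Stopping after ten times the expected time gives a worst-case time bound.

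### 6.2 Conditional Lower Bound

Let $\theta,\lambda,\tau,\epsilon$ be as in Theorem 1.3(3). Set $\beta=\min\{1,\theta+\lambda,3\theta/2\}$, so that $\Gamma_\epsilon=\Theta(n^\beta)$.

**Theorem 6.2.** *Suppose $\epsilon$-potentials can be found from $A$ and $C$ in $O(n^{1+\beta-\delta})$ time for some $\delta>0$. Then OV with $|U|=M$ and $|V|=N:=\lceil M^\beta\rceil$ can be solved in $O(M^{1+\beta-\delta'})$ time for some $\delta'>0$. The same implication holds with $\epsilon$-plans and HS in place of $\epsilon$-potentials and OV.*

*Proof.* **The instance.** We may assume that $\delta<\beta$ is rational and that $M$ is large. Set
$$n=\lceil M^{1+\delta/4}\rceil,\quad h=\lfloor\tau/2\rfloor,\quad s=\lceil N/h\rceil,\quad3\eta=\min\{\delta\beta/4,\lambda,\theta/2\}.$$
Let $m=\min\{\epsilon^{-1},\sqrt\tau\}$. Then $m\ge M^{3\eta}$ and $\tau m\ge n^\beta\ge M^{\beta+3\eta}$. Hence $s=O(M^{-3\eta}m)$.

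Split $U$ into $b=\lceil M/N\rceil$ parts of size at most $N$. For each part, form a spread block with sources $(2u,1)$ for $u$ in that part and targets $(v,-1)$ for all $v\in V$. There are $M$ sources and $bN\le2M$ targets. Pad with zero rows, and let $z$ be one of them.

Since $s^2(D+1)\le\tau$, Lemma 3.4 shows that $A$ is a $(\tau,\tau)$-matrix. Within a block, the source–target cost is $2\langle u,v\rangle-1$. This is $-1$ for orthogonal pairs and positive otherwise. Between blocks the cost is zero. The allowed error is
$$\xi:=\epsilon\|C\|_\infty\le\epsilon s(4D+1)\le M^{-3\eta+o(1)}.$$

Writing $A$ takes $O(n+MsD)=M^{1+\beta-\Omega(1)}$ time. The support of $C$ depends only on the grouping, so each access to its arrays can be simulated in $O(D)$ time. The assumed algorithm therefore runs in $\widetilde O(M^{1+\beta-\delta/2})$ time.

**Potentials solve OV.** Let $r$ put mass $1/2$ on $z$ and spread the rest uniformly over the sources. Define $c$ in the same way on $z$ and the targets. Given $\epsilon$-potentials $f,g$, define
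$$\phi_u=-(f_u+g_z)\ge0,\qquad\psi_v=-(f_z+g_v)\ge0.$$
The dual objective equals $-\frac12(\operatorname{avg}\phi+\operatorname{avg}\psi)$. If it is below $-\xi$, then $\mathrm{OPT}<0$, so an orthogonal pair exists.

Otherwise, at most a $4\xi$ fraction of the sources have $\phi_u\ge1/2$, and at most a $4\xi$ fraction of the targets have $\psi_v\ge1/2$. An orthogonal pair within a block satisfies
$$\phi_u+\psi_v=-(f_u+g_v)-(f_z+g_z)\ge1.$$
So it suffices to compare each of these exceptional rows with its whole block. This takes $O(\xi MND)$ time.

**Plans solve HS.** We first reduce degrees, following the idea of [Roh19]. All sources start out *live*. For each target $v$ in turn, sample each source of its block with probability $\nu=M^{-\eta}$. If a sampled live source is orthogonal to $v$, scan the block. All sources orthogonal to $v$ then have a known partner and cease to be live.

Suppose $v$ has $j$ live orthogonal sources in its block when it is processed. The probability of a scan is between $1-e^{-\nu j}$ and $\nu j$. There are at most $M\sqrt\nu$ scans with $j>\nu^{-1/2}$, and in expectation at most $2M\sqrt\nu$ others. So this stage takes $\widetilde O(MN\sqrt\nu)$ expected time. With high probability, every target is left with at most $\Delta=\lceil3M^\eta\ln M\rceil$ live orthogonal sources in its block.

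Let $w=1/(4\Delta M)$. Give each live source supply $w$ and each target demand $\Delta w$. Put the remaining mass of both marginals on $z$. For an $\epsilon$-plan $X$ and each live source $u$, compute
$$\chi_u=\sum_{\text{targets }v}X_{uv}\,(2\langle u,v\rangle-1),$$
where the sum runs over all blocks. All these values can be obtained from $D+1$ products of $X$ with a vector. If $\chi_u<0$, then $u$ has an orthogonal partner in $V$.

Suppose every source has a partner. By the degree bound, all live sources can send their whole supply to partners in their own blocks, with $z$ meeting the remaining demand. Let $\ell_u$ be the mass that $X$ sends from $u$ to anything other than such a partner. Comparing $X$ with this plan gives $\sum_u\ell_u\le\xi$. Also $\chi_u\le-w+2D\ell_u$. Hence at most $2D\xi/w\le M^{1-2\eta+o(1)}$ live sources have $\chi_u\ge0$.

If more than $2D\xi/w$ live sources have $\chi_u\ge0$, answer no. Otherwise, check each of them against all of $V$.

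In both reductions, every stage takes $M^{1+\beta-\Omega(1)}$ time on a successful run, in expectation for the sampling stage. We abort runs that exceed this bound by a factor of $\log M$, and amplify the success probability by majority vote. ∎

A balanced OV instance splits into $O(M^{1-\beta})$ instances of the shape in Theorem 6.2. For $\beta=1$, the HS instance is already balanced. This proves Theorem 1.3(3).

**Remark 6.3.** The lower bound for potentials covers every implementation of Sinkhorn's algorithm that returns its scaling vectors. Normalize $\|C\|_\infty=1$ and let $0<\gamma\le\epsilon/\ln n$. Suppose that $B_{ij}=e^{u_i+v_j-C_{ij}/\gamma}$ satisfies $\|B\mathbf 1-r\|_1+\|B^\top\mathbf 1-c\|_1\le\epsilon$.

The total mass of $B$ is at most $2$, so $f=\gamma(u-\ln2)$ and $g=\gamma v$ are feasible. Shift them in opposite directions so that $\max_jg_j=0$, which forces $f\le1$. Raise each $f_i$ to at least $-1$ and each $g_j$ to at least $-2$. This preserves feasibility, and
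$$\langle f,r\rangle+\langle g,c\rangle\ge\langle C,B\rangle+\gamma\sum_{i,j}B_{ij}\ln(B_{ij}/2)-2\epsilon\ge\mathrm{OPT}-O(\epsilon).$$
The first step uses the marginal error and $\|f\|_\infty,\|g\|_\infty\le2$. The second uses the entropy bound $O(\ln n)$ and the fact that $B$ is within $2\epsilon$ of a plan in entrywise $\ell_1$ distance [ANR17, Lemma 7]. So the scaling vectors yield $O(\epsilon)$-potentials in $O(n)$ time.
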